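# Tight optimality cuts and the complexity of generalized alpha-approximations for two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized alpha-approximations are convex approximations of two-stage mixed-integer recourse models with random right-hand side. They involve a maximum over all dual feasible bases, and are therefore optimized with loose optimality cuts. We ask whether the cuts have to be loose, assuming complete recourse and integer second-stage data. We prove that evaluating a generalized alpha-approximation is $\Sigma_2^p$-complete, although the second-stage problem itself is in NP. Evaluation is already NP-hard for a totally unimodular recourse matrix with one column doubled. This difficulty can be removed. Taking the maximum with an explicit convex function gives an approximation that still has a total variation error bound, and whose tight cuts require one Gomory relaxation and at most two linear programs per scenario. For pure integer recourse with subdeterminants at most $\Delta$, we also construct a continuous recourse model with a total variation error bound, in time polynomial in the input length and $\Delta$. In contrast, the generalized alpha-approximations and the shifted LP-relaxation can require linear programs of size $2^{\Omega(\sqrt m)}$ for models with $m$ rows and $\Delta=2$.

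## 1 Introduction

We study two-stage mixed-integer recourse (MIR) models
$$\eta^*:=\min_x\{cx+Q(x):\ x\in\mathcal X\},\qquad Q(x):=\mathbb E_\omega[v(\omega-Tx)], \tag{1}$$
where the random vector $\omega$ has density $f$, and
$$v(s):=\min_y\{qy:\ Wy=s,\ y\in\mathbb Z_+^p\times\mathbb R_+^{n-p}\},\qquad s\in\mathbb R^m. \tag{2}$$
We speak of *integer recourse* if (2) is the standard form of $\min\{q'y: W'y\ge s,\ y\in\mathbb Z^p_+\}$, so that the only continuous variables are slacks with zero cost.

Since $Q$ is typically non-convex, one may replace it by a convex function whose error is small when $f$ has small total variation. For integer recourse with a totally unimodular (TU) matrix, the α-approximations of Van der Vlerk [2004] are of this kind. They are continuous recourse models, so a tight optimality cut costs one linear program (LP) per scenario.

Van der Laan and Romeijnders [2018, 2021] extend α-approximations to general MIR models. Their value function is a maximum over the dual feasible bases, and each term requires solving a Gomory relaxation. To avoid this enumeration, their loose Benders decomposition algorithm LBDA(α) evaluates only the term of the LP-optimal basis. The resulting cuts need not support the approximation.

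A maximum of exponentially many terms need not be hard to compute, as the LP-relaxation of (2) shows. This raises the question of this paper: *do the cuts have to be loose?* The answer depends on whether we insist on this particular approximation. Our contributions are the following.

- We prove that evaluating the generalized α-approximation is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, its tight cuts cannot be computed in polynomial time, even with free access to a mixed-integer programming solver.
- We show that a TU matrix with one doubled column already makes evaluation NP-hard, and can force every LP representation to have size $2^{\Omega(\sqrt m)}$. The same holds for the shifted LP-relaxation.
- We introduce *roofed α-approximations* for general MIR models. Their tight cuts need one Gomory relaxation per scenario, as loose cuts do. They have a total variation error bound whose constant is polynomial in $n$, $\|q\|_\infty$ and a bound $\Delta$ on the subdeterminants of $W$.
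- We show that the new cuts can give better decisions. For bounded $\mathcal X$, independent normal right-hand sides with standard deviation $\sigma$, and sample size tending to infinity, a randomized version has optimality gap $O(\sigma^{-2})$. The gap of LBDA(α) can be of order $\sigma^{-1}$ for every $\alpha$.
- For integer recourse, we construct a continuous recourse model with a total variation error bound in time polynomial in the input length and $\Delta$. This extends the LP form of the TU case to every fixed $\Delta$. Unless P = NP, the dependence on $\Delta$ cannot be dropped.

Section 2 reviews the existing approximations. Section 3 presents the roofed α-approximations and a tight Benders decomposition, whose guarantees are proved in Section 4. Section 5 contains the hardness results, Section 6 treats continuous recourse approximations, and Section 7 concludes.

We use the following assumptions. The first is needed only for the algorithm.

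(A1) The set $\mathcal X$ is non-empty and bounded, and is given by linear constraints and possibly integrality restrictions.

(A2) The recourse is complete and sufficiently expensive: $v(s)$ is finite for all $s\in\mathbb R^m$.

(A3) The vector $\omega$ has finite first moments.

(A4) The matrix $W$ and the vector $q$ are integer.

Throughout, $\Delta$ is a given integer upper bound on the absolute values of all subdeterminants of $W$. Hadamard's inequality supplies one of polynomial encoding length. We put
$$R:=n^2\Delta^2\max\{1,\|q\|_\infty\}.$$

## 2 Literature review on convex approximations and Gomory relaxations

Table 1 places our results next to the known TU case. Sections 2.1 and 2.2 introduce the objects in it, and Section 2.3 discusses related work.

*Table 1: Worst-case effort for one tight cut in one scenario (second and third columns), and for constructing a continuous recourse approximation with a total variation error bound (last column).*

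| Model class | Generalized α-approximation | Roofed α-approximation | Continuous recourse approximation |
|---|---|---|---|
| TU integer recourse | One LP (known) | Not needed | Polynomial (known) |
| Integer recourse, fixed $\Delta\ge2$ | NP-hard (Theorem 4) | Polynomial (Theorem 1) | Polynomial (Theorem 5) |
| General MIR | $\Sigma_2^p$-hard (Theorem 3) | Two LPs and one Gomory relaxation (Theorem 1) | NP-hard (Theorem 6) |

### 2.1 Gomory relaxations

By (A2), the dual feasible region $P:=\{\lambda:\lambda W\le q\}$ is a non-empty polytope and $n>m$. Let $\mathcal V$ be its vertex set, so that the LP-relaxation of (2) is $v_{\rm LP}(s)=\max_{\lambda\in\mathcal V}\lambda s$. Write $w_j$ for the columns of $W$, and define
$$\bar q(\lambda):=q-\lambda W,\qquad J(\lambda):=\{j:\bar q_j(\lambda)=0\}.$$
A *basis of* $\lambda\in\mathcal V$ consists of $m$ linearly independent columns indexed by $J(\lambda)$. We use $B$ for both the matrix and its index set. The Gomory relaxation for $B$ has value $\lambda s+\psi_B(s)$, where
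$$\psi_B(s):=\min\{\bar q(\lambda)y:\ Wy=s,\ y\in\mathbb Z^p\times\mathbb R^{n-p},\ y_j\ge0\text{ for }j\notin B\}.$$
This function is $B$-periodic, that is, invariant under translation by $B\mathbb Z^m$. The next lemma records results of Gomory [1969] and Romeijnders et al. [2016] with explicit constants.

**Lemma 1.** *Let $B$ be a basis of $\lambda\in\mathcal V$.*

*(i) The function $\psi_B$ depends only on $\lambda$. We denote it by $\psi_\lambda$, and its mean over a period cell by $\Gamma_\lambda$.*

*(ii) If $B^{-1}s\ge n\Delta\mathbf 1$, then $v(s)=\lambda s+\psi_\lambda(s)$.*

*(iii) We have $0\le\psi_\lambda\le R$ and $0\le v-v_{\rm LP}\le R$.*

*(iv) If $j\notin J(\lambda)$, then $\bar q_j(\lambda)\ge1/\Delta$.*

*(v) For integer recourse,*
$$\psi_\lambda(s)=\lambda(\lceil s\rceil-s)+\psi_\lambda(\lceil s\rceil),\qquad \Gamma_\lambda=\tfrac12\lambda\mathbf 1+\frac1{|\det B|}\sum_{r\in\mathbb Z^m/B\mathbb Z^m}\psi_\lambda(r).$$
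*Both can be computed in time polynomial in the input length and $\Delta$.*

*Proof.* Let $\delta=|\det B|$. Changing a non-basic variable $y_j$ by $\delta$ changes $y_B$ by $-\delta B^{-1}w_j$. By Cramer's rule, this is an integer vector with entries bounded by $\Delta$. Hence $y_j$ can be moved into $[0,\delta)$, and this does not increase the cost if $y_j\ge0$ or $j\in J(\lambda)$. All sign constraints in $J(\lambda)$ can therefore be dropped, which proves (i). Moreover, some optimal solution satisfies $\|y_B-B^{-1}s\|_\infty\le n\Delta$, which proves (ii).

The reduced costs are multiples of $1/\delta$ and are at most $(1+m\Delta)\|q\|_\infty\le n\Delta\|q\|_\infty$. This gives (iv) and $\psi_\lambda\le R$. By the proximity theorem of Cook et al. [1986], which also covers mixed-integer programs, (2) and its LP-relaxation have optimal solutions at $\ell_\infty$-distance at most $n\Delta$. This completes (iii).

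For integer recourse, $\lambda s+\psi_\lambda(s)$ depends only on $\lceil s\rceil$, which yields both formulas in (v). For integer $r$ the slacks are integer too. Thus $\psi_\lambda(r)$ is the length of a shortest path from $0$ to $r$ in the group $\mathbb Z^m/B\mathbb Z^m$, with steps $w_j$ of length $\bar q_j(\lambda)$. This group has $\delta\le\Delta$ elements. □

### 2.2 Convex approximations and error bounds

There are dual feasible bases $B^1,\dots,B^K$ whose cones $\Lambda^k:=B^k\mathbb R^m_+$ cover $\mathbb R^m$ and have disjoint interiors [Walkup and Wets, 1969]. The corresponding vertices $\lambda^k$ exhaust $\mathcal V$. By Lemma 1 (i), the two standard approximations can be written as follows.

**Definition 1.** The *shifted LP-relaxation* [Romeijnders et al., 2016] and the *generalized α-approximation* [Van der Laan and Romeijnders, 2018] have value functions
$$\hat v(s):=\max_{\lambda\in\mathcal V}\{\lambda s+\Gamma_\lambda\},\qquad \tilde v_\alpha(\omega,x):=\max_{\lambda\in\mathcal V}\{\lambda(\omega-Tx)+\psi_\lambda(\omega-\alpha)\},$$
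where $\alpha\in\mathbb R^m$. We write $\tilde Q_\alpha(x):=\mathbb E_\omega[\tilde v_\alpha(\omega,x)]$.

For integrable $g:\mathbb R^m\to\mathbb R$, take the total variation of $g$ along coordinate $i$, integrate it over the other coordinates, and sum over $i$. We denote the result by $\mathrm{TV}(g)$. For a density, this is the sum of the expected total variations of the conditional densities used in the papers above. It satisfies
$$\|g(\cdot+z)-g\|_1\le\|z\|_\infty\mathrm{TV}(g),\qquad z\in\mathbb R^m. \tag{3}$$
For twice continuously differentiable $f$, let $\mathrm{TV}_2(f):=\sum_{i,j}\|\partial_i\partial_jf\|_1$. Independent normal components with standard deviation $\sigma$ give $\mathrm{TV}(f)\le m/\sigma$ and $\mathrm{TV}_2(f)\le m^2/\sigma^2$.

**Definition 2.** An approximating value function is *asymptotically exact* if there is a constant $C$, depending only on the second-stage data, such that its expectation differs from $Q(x)$ by at most $C\,\mathrm{TV}(f)$ for all $T$, $x$ and $f$.

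Both approximations in Definition 1 are asymptotically exact, as proved in the papers that introduce them.

### 2.3 Related results

Van Beesten and Romeijnders [2022] show that the constants for these two approximations can be taken linear in $\|q\|_1$. Romeijnders and Van der Laan [2020] obtain convex approximations from cutting planes that are affine in $x$. Derivatives of $f$ enter the error bounds of Van der Laan et al. [2018] for simple integer recourse, and those of Kryeziu [2026] for general residuals on boxes.

For $\alpha=Tx$, the value $\tilde v_\alpha(\omega,x)$ is the best Gomory bound over all dual feasible bases. Changing the basis to strengthen a corner relaxation goes back to Bell and Fisher [1975], and a single Gomory relaxation is NP-hard [see Dokka et al., 2021]. We know of no earlier result that isolates the complexity of the maximization over bases.

## 3 Roofed α-approximations for two-stage mixed-integer recourse models

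The maximum defining $\tilde v_\alpha$ is difficult only where several vertices are nearly optimal for the LP-relaxation. We cover that region with a second convex function, the roof, which is easy to evaluate and lies above every competing term.

### 3.1 Roofed α-approximations

We assume $|\mathcal V|\ge2$. Otherwise loose cuts are already tight, and the roof is omitted. Put $\kappa:=1/(2\Delta)$ and
$$d_\lambda(\mu):=\sum_{j\in J(\lambda)}\bar q_j(\mu),\qquad \lambda\in\mathcal V,\ \mu\in P.$$
The affine function $d_\lambda$ is non-negative on $P$ and vanishes there only at $\lambda$. Cutting off all vertices of $P$ leaves
$$P^\circ:=\{\mu\in P:\ d_\lambda(\mu)\ge\kappa\text{ for all }\lambda\in\mathcal V\}.$$

**Definition 3.** For $\gamma\in[0,R]^{\mathcal V}$, let
$$\bar v_\gamma(s):=\max\Big\{\max_{\lambda\in\mathcal V}(\lambda s+\gamma_\lambda),\ \ R+\max_{\mu\in P^\circ}\mu s\Big\}.$$
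The second term is the *roof*. The *roofed α-approximation* is
$$\bar Q_\alpha(x):=\mathbb E[\bar v_\gamma(\omega-Tx)]\quad\text{with }\gamma_\lambda=\psi_\lambda(\omega-\alpha).$$
Its *randomized version* $\bar Q$ uses $\gamma_\lambda=\psi_\lambda(B_\lambda U)$ instead. Here $B_\lambda$ is the lexicographically first basis of $\lambda$, and $U$ is uniform on $[0,1)^m$ and independent of $\omega$.

Both functions are convex, because $\gamma$ does not depend on $x$. Cutting off a vertex in this way is familiar from Tuy [1964]. The construction also resembles the cuts of Laporte and Louveaux [1993], which are exact at one vertex and trivial at the others, but it is applied here in the dual space.

### 3.2 Tight optimality cuts

Although $\bar v_\gamma$ involves exponentially many numbers $\gamma_\lambda$, each evaluation needs only one of them.

**Theorem 1.** *Let $s\in\mathbb R^m$, let $\lambda\in\mathcal V$ be optimal for $v_{\rm LP}(s)$, and let $\mu$ be optimal for the LP*
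$$\max\{\mu s:\ \mu\in P,\ d_\lambda(\mu)=\kappa\}. \tag{4}$$
*Then, for every $\gamma\in[0,R]^{\mathcal V}$,*
$$\bar v_\gamma(s)=\max\{\lambda s+\gamma_\lambda,\ \mu s+R\}. \tag{5}$$
*Moreover, $t\mapsto\lambda t+\gamma_\lambda$ and $t\mapsto\mu t+R$ are lower bounds of $\bar v_\gamma$ on all of $\mathbb R^m$.*

*Proof.* For distinct vertices $\lambda'$ and $\lambda''$, Lemma 1 (iv) gives $d_{\lambda'}(\lambda'')\ge2\kappa$. Hence, for each vertex $\lambda'\ne\lambda$, the inequality $d_\lambda+d_{\lambda'}\ge2\kappa$ holds at every vertex, and so on all of $P$. The feasible set of (4) is therefore contained in $P^\circ$. This proves that both affine functions are lower bounds.

Now let $\nu\in P$ satisfy $d_\lambda(\nu)\ge\kappa$. The segment from $\lambda$ to $\nu$ contains a feasible point of (4). Since $\lambda s\ge\nu s$, this point has objective value at least $\nu s$. Thus $\nu s\le\mu s$.

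This applies to every vertex $\nu\ne\lambda$, which shows that (4) is feasible and that $\nu s+\gamma_\nu\le\mu s+R$. It also applies to every $\nu\in P^\circ$, which shows that the roof equals $\mu s+R$ at $s$. Together these give (5). □

A tight cut thus requires two LPs and one Gomory relaxation per scenario. For integer recourse, Lemma 1 (v) makes this polynomial in the input length and $\Delta$. If $\lambda$ has a unique basis $B$ and $|J(\lambda)|=m$, then (4) is solved by a step along an edge of $P$, and
$$\bar v_\gamma(s)=v_{\rm LP}(s)+\max\Big\{\gamma_\lambda,\ R-\kappa\min_i(B^{-1}s)_i\Big\}.$$
For $\bar Q_\alpha$, the first alternative is the loose cut of LBDA(α). It is replaced only when a basic variable is small.

### 3.3 Tight Benders decomposition

The following algorithm applies to either approximation in Definition 3.

**Tight Benders decomposition algorithm (TBDA)**

1. **Initialization.** Fix $\varepsilon\ge0$. Draw an independent sample $\omega^{(1)},\dots,\omega^{(S)}$, and $U^{(1)},\dots,U^{(S)}$ for the randomized version. These define $\gamma^{(1)},\dots,\gamma^{(S)}$, whose entries are computed on demand. Choose $\bar x\in\mathcal X$ and set $\bar\theta=-\infty$.
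2. **Cut generation.** For each $i$, apply Theorem 1 at $s=\omega^{(i)}-T\bar x$, using a basic optimal solution of (4). Let $(\pi_i,\beta_i)$ be whichever of $(\lambda,\gamma_\lambda^{(i)})$ and $(\mu,R)$ attains (5). Put
$$L(x):=\frac1S\sum_{i=1}^S\big[\pi_i(\omega^{(i)}-Tx)+\beta_i\big].$$
3. **Stopping criterion.** If $\bar\theta\ge L(\bar x)-\varepsilon$, return $\bar x_S:=\bar x$.
4. **Master problem.** Add the cut $\theta\ge L(x)$. Let $(\bar x,\bar\theta)$ minimize $cx+\theta$ over $x\in\mathcal X$ subject to all cuts, and go to step 2.

**Proposition 1.** *Let $C_0:=6n^2\Delta^3R^2$. TBDA terminates after finitely many iterations, and with probability 1,*
$$\limsup_{S\to\infty}\ \big[c\bar x_S+Q(\bar x_S)-\eta^*\big]\le\varepsilon+2C_0\,\mathrm{TV}(f).$$
*For the randomized version and twice continuously differentiable $f$, the right-hand side may be replaced by $\varepsilon+C_0D\,\mathrm{TV}_2(f)$, where $D$ is the $\ell_\infty$-diameter of $T\mathcal X$.*

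The proof is in Section 4.2. The first bound has the same form as the known guarantee for LBDA(α). The second has no counterpart for LBDA(α), whose cuts always have the slopes of the LP-relaxation.

**Example 1.** Let $v(s)=\max\{0,\lceil s\rceil\}$, $T=1$, $c=1/2$, $\mathcal X=[1/4,1/2]$ and $\omega\sim\mathcal N(0,\sigma^2)$. With probability 1, fewer than half of the sampled values are at least $1/4$ once $S$ is large. Every loose cut then has slope greater than $-1/2$. The master objective is strictly increasing, so LBDA(α) returns $1/4$ for every $\alpha$.

On the other hand, $Q(x)=\sum_{j\ge0}\mathbb P[\omega>x+j]$. The midpoint rule has error $O(\|f''\|_1)=O(\sigma^{-2})$, so uniformly on $\mathcal X$,
$$c+Q'(x)=\tfrac12-\mathbb P[\omega>x-\tfrac12]+O(\sigma^{-2})=-(\tfrac12-x)f(0)+O(\sigma^{-2}).$$
Integrating over $\mathcal X$ shows that the gap of LBDA(α) is at least $(32\sqrt{2\pi}\,\sigma)^{-1}-O(\sigma^{-2})$. For randomized TBDA with $\varepsilon=0$, the limiting gap is $O(\sigma^{-2})$. ◇

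## 4 Performance guarantees of TBDA and the roofed α-approximations

### 4.1 Error bound for the roofed α-approximations

Following Romeijnders et al. [2016], we treat the periodic part of the error and the neighborhoods of the cone boundaries separately. We need a version for signed functions that does not lose a factor $K$. Write $\Lambda^k_\rho:=\{s:(B^k)^{-1}s\ge\rho\mathbf 1\}$.

**Lemma 2.** *Let $\phi:\mathbb R^m\to[-M,M]$ be measurable and let $\rho>0$. Suppose that on each $\Lambda^k_\rho$ the function $\phi$ coincides with a $B^k$-periodic function $\phi_k$ of mean zero. Then, for every integrable $g$,*
$$\Big|\int\phi g\Big|\le2Mn\Delta(\rho+1)\,\mathrm{TV}(g).$$

*Proof.* For $t>0$, the set $\Lambda^k\setminus\Lambda^k_t$ is the union of the sets $\Lambda^k\setminus(\Lambda^k+tw_j)$, $j\in B^k$. The integral of $|g|$ over such a set equals $\int_{\Lambda^k}(|g(s)|-|g(s+tw_j)|)\,ds$. Summing over $k$ and $j$, and using (3) with $\|w_j\|_\infty\le\Delta$, we obtain
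$$\sum_k\int_{\Lambda^k\setminus\Lambda^k_t}|g|\le\sum_{j=1}^n\|g(\cdot+tw_j)-g\|_1\le n\Delta t\,\mathrm{TV}(g). \tag{6}$$
By periodicity, $|\phi_k|\le M$. Hence $\int\phi g$ differs from $\sum_k\int_{\Lambda^k}\phi_kg$ by at most $2Mn\Delta\rho\,\mathrm{TV}(g)$.

Let $u$ be uniform on $[0,1]^n$ and put $a_k=\sum_{j\in B^k}u_jw_j$. Then
$$\int_{\Lambda^k}\phi_kg=\int_{\Lambda^k\setminus(\Lambda^k+a_k)}\phi_kg+\int_{\Lambda^k}\phi_k(s+a_k)[g(s+a_k)-g(s)]\,ds+\int_{\Lambda^k}\phi_k(s+a_k)g(s)\,ds.$$
By (6) with $t=1$, the absolute values of the first terms sum to at most $Mn\Delta\,\mathrm{TV}(g)$.

In the second term we add the columns of $B^k$ one at a time. Each partial shift maps $\Lambda^k$ into itself, so the term is bounded by $M\sum_{j\in B^k}\int_{\Lambda^k}|g(s+u_jw_j)-g(s)|\,ds$. By (3), these bounds also sum to at most $Mn\Delta\,\mathrm{TV}(g)$.

The third term has expectation zero with respect to $u$, because $\phi_k$ has mean zero. Taking expectations completes the proof. □

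**Theorem 2.** *For all $x$ and $\alpha$, both $|Q(x)-\bar Q_\alpha(x)|$ and $|Q(x)-\bar Q(x)|$ are at most $C_0\,\mathrm{TV}(f)$. If $f$ is twice continuously differentiable, then for all $x,x'$,*
$$|(Q-\bar Q)(x)-(Q-\bar Q)(x')|\le C_0\|Tx-Tx'\|_\infty\mathrm{TV}_2(f). \tag{7}$$

*Proof.* Fix $k$, write $B=B^k$ and $\lambda=\lambda^k$, and let $\mu\in P$. Then $\lambda-\mu=\bar q_B(\mu)B^{-1}$. For $j\in J(\lambda)$, Cramer's rule gives
$$\bar q_j(\mu)=(\lambda-\mu)w_j\le\Delta\|\bar q_B(\mu)\|_1.$$
Consequently,
$$(\lambda-\mu)s\ge\rho\|\bar q_B(\mu)\|_1\ge\frac{\rho\,d_\lambda(\mu)}{n\Delta},\qquad s\in\Lambda^k_\rho. \tag{8}$$
Take $\rho=2n\Delta^2R$. For $d_\lambda(\mu)=\kappa$, the right-hand side of (8) equals $R$. Theorem 1 and Lemma 1 (ii) now give
$$v(s)-\bar v_\gamma(s)=\psi_\lambda(s)-\gamma_\lambda,\qquad s\in\Lambda^k_\rho.$$
Moreover, $|v-\bar v_\gamma|\le R$ everywhere, since both functions lie between $v_{\rm LP}$ and $v_{\rm LP}+R$.

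For $\bar Q_\alpha$, fix $x$ and substitute $s=\omega-Tx$. The error on $\Lambda^k_\rho$ is $\psi_\lambda(s)-\psi_\lambda(s+Tx-\alpha)$. For $\bar Q$, let $\phi=v-\mathbb E_U\bar v_\gamma$, which equals $\psi_\lambda-\Gamma_\lambda$ on $\Lambda^k_\rho$. In both cases Lemma 2 applies with $M=R$ and $g=f(\cdot+Tx)$, and $2Rn\Delta(\rho+1)\le C_0$.

In the randomized case $\phi$ does not depend on $x$, so we may also take $g=f(\cdot+Tx)-f(\cdot+Tx')$. Integrating the derivatives of $\partial_if$ along the segment from $Tx'$ to $Tx$ gives $\mathrm{TV}(g)\le\|Tx-Tx'\|_\infty\mathrm{TV}_2(f)$. This proves (7). □

### 4.2 Error bound on the optimality gap of TBDA

*Proof of Proposition 1.* Let $G$ be the approximation used, and $G^S$ its sample average. By Theorem 1, every cut satisfies $L\le G^S$ and $L(\bar x)=G^S(\bar x)$. Only finitely many cuts can occur, and a repeated cut triggers the stopping criterion. Hence TBDA terminates with an $\varepsilon$-minimizer of $cx+G^S(x)$ over $\mathcal X$. For every $x\in\mathcal X$, it follows that
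$$c\bar x_S+Q(\bar x_S)-cx-Q(x)\le\varepsilon+(Q-G)(\bar x_S)-(Q-G)(x)+2\sup_{\mathcal X}|G^S-G|.$$
The functions $G^S$ have a common Lipschitz constant, because $P$ is bounded. The strong law of large numbers on finite nets of $\mathcal X$ shows that the last term tends to zero with probability 1. Both bounds now follow from Theorem 2. □

## 5 Complexity of the generalized α-approximations

A tight cut reveals the value of the function that it supports. It therefore suffices to prove that evaluation is hard. All instances in this section have integer recourse.

### 5.1 General recourse matrices

**Theorem 3.** *Given an MIR model and rational $\omega,x,\alpha,t$, deciding whether $\tilde v_\alpha(\omega,x)>t$ is $\Sigma_2^p$-complete. This holds even for integer recourse with matrix entries in $\{-1,0,1,2\}$, polynomially bounded costs, and $\alpha=Tx=0$.*

*Proof.* The inequality holds if and only if some dual feasible basis $B$ admits no solution of the problem $\psi_B(\omega-\alpha)$ with cost at most $t-\lambda(\omega-Tx)$. Mixed-integer feasibility is in NP, so the problem is in $\Sigma_2^p$.

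For hardness, let $\Phi(\xi,\zeta)$ be a formula in conjunctive normal form. It is $\Sigma_2^p$-complete to decide whether $\Phi(\xi,\cdot)$ is unsatisfiable for some $\xi\in\{0,1\}^\ell$ [Stockmeyer, 1976]. We pass to exact covers, in the manner of Karp [1972], and express these by parity constraints, as do Berlekamp et al. [1978].

Let $E$ have one element for each variable, each clause, and each occurrence of a literal in a clause. The indexed family $\mathcal F$ contains:

- for each variable $i$ and value $\beta\in\{0,1\}$, the set $F_{i\beta}$ consisting of $i$ and the occurrences made false by this value;
- for each occurrence, its singleton and the pair formed with its clause.

An exact cover contains one set $F_{i\beta}$ for each variable. Such a selection extends to an exact cover precisely when every clause has a true occurrence.

Number the variables in $\xi$ first. The second stage has non-negative integer variables $u_e,z_i,y_F$ and constraints
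$$2u_e+\sum_{F\ni e}y_F\ge s_e\quad(e\in E),\qquad z_i+y_{F_{i1}}-y_{F_{i0}}\ge s'_i\quad(i=1,\dots,\ell).$$
The costs are $4$ for $u_e$, $1$ for $z_i$, and $3|F|$ for $y_F$, with one extra unit for the sets $F_{i1}$, $i\le\ell$. Assumption (A2) clearly holds.

On the box $[0,2]^E\times[0,1]^\ell$, the reduced cost of $y_F$ is at least $|F|$. Hence $P$ is this box. Take $\alpha=Tx=0$, and let $\omega$ equal the odd number $M=2|E|+1$ in the rows of $E$ and zero elsewhere.

Consider a vertex $\lambda=(2\mathbf 1,\xi)$. In its Gomory relaxation, the last $\ell$ rows impose no restriction. Row $e$ requires $\sum_{F\ni e}y_F$ plus its slack to be odd. A unit of slack costs $2$. A unit of $y_F$ costs $|F|$, plus one if $F=F_{i\beta}$ with $i\le\ell$ and $\beta\ne\xi_i$. Every element thus contributes at least one, so $\psi_\lambda(\omega)\ge|E|$. Equality holds exactly when there is an exact cover consistent with $\xi$. Therefore
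$$\lambda\omega+\psi_\lambda(\omega)>(2M+1)|E|\iff\Phi(\xi,\cdot)\text{ is unsatisfiable}.$$
At any other vertex, at most $|E|-1$ of the coordinates in $E$ equal $2$. Using only slacks to correct parities gives a value of at most $(2M+2)(|E|-1)\le(2M+1)|E|$. The threshold $t=(2M+1)|E|$ completes the reduction. □

By Lemma 1 (v), $\tilde v_\alpha$ depends on $\omega$ only through $\lceil\omega-\alpha\rceil$. The same hardness therefore holds for $\tilde Q_\alpha(x)$ when $\omega$ is uniform on a unit cube.

### 5.2 Totally unimodular matrices with one doubled column

We next show that the maximization over bases is hard even when the second-stage problem and all its Gomory relaxations are easy.

**Definition 4.** A *continuous recourse representation of size $N$* of a function $\check v:\mathbb R^m\to\mathbb R$ is an identity
$$\check v(s)=\min\{\check qy:\ \check Wy=Hs+h,\ y\in\mathbb R_+^N\},\qquad s\in\mathbb R^m. \tag{9}$$

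**Theorem 4.** *Consider integer recourse models whose matrix is a TU matrix with one column multiplied by two, and whose costs are polynomially bounded.*

*(i) The function $v$ can be evaluated in polynomial time, but evaluating $\tilde v_\alpha$ or $\hat v$ is NP-hard.*

*(ii) For infinitely many $m$ there is such a model with $m$ rows for which every continuous recourse representation of $\hat v$ has size $2^{\Omega(\sqrt m)}$. The same holds for $\tilde v_\alpha(\omega,\cdot)$ with $T=I$ and a suitable $\omega-\alpha$.*

*Proof.* Round $s$ up and fix the variable of the doubled column at an integer. What remains is an integral LP whose value is convex in that variable. Hence $v(s)$ is found by solving the LP-relaxation at $\lceil s\rceil$ and trying both roundings of this variable.

For the lower bounds, let $\mathcal F$ be a family of subsets of $E$, each of size two or three, that has a fractional exact cover. Form a directed graph with nodes $0,\dots,r_0$: first a source, then the sets, then the elements. There is an arc of capacity $|F|$ from the source to each $F$, and an arc of capacity one from $F$ to each $e\in F$. Let $k_a\le3$ denote the capacity of arc $a$.

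For $r=1,\dots,r_0$, let $A_r$ be the set of arcs from $\{0,\dots,r-1\}$ to $\{r,\dots,r_0\}$, and let $b_r$ be the number of elements in the latter set. Write $\lambda(A_r)=\sum_{a\in A_r}\lambda_a$. The equations $\lambda(A_r)=b_r$ say that $\lambda$ is a flow delivering one unit to each element. Exact covers correspond to the solutions with $\lambda_a\in\{0,k_a\}$ for all $a$.

The model has one row per arc and an extra row $*$. We specify it by its dual feasible region:
$$\lambda\ge0,\qquad \lambda_a\le k_a,\qquad 2\lambda_*\le4,\qquad b_r\le\lambda_*+\lambda(A_r)\le b_r+4. \tag{10}$$
The constraints $\lambda\ge0$ belong to the slacks. Each other inequality, written as $\lambda w_j\le q_j$, defines an integer variable. A fractional cover shows that $P$ is non-empty, and the columns of the upper bounds make the recourse complete. Thus (A2) holds.

The columns belonging to $\lambda_*+\lambda(A_r)$, $r=1,\dots,r_0$, form a matrix with consecutive ones in every row. Appending negated columns and unit columns preserves total unimodularity. So $W$ is TU apart from the factor two in the column $2\chi_*$, where $\chi_*$ and $\chi_a$ denote unit vectors.

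Call $\lambda$ a *cover vertex* if $\lambda_*=2$ and its other coordinates are the flow of an exact cover. Such a point is indeed a vertex of (10). We claim that
$$\psi_\lambda(\chi_*)=2\ \text{ at cover vertices},\qquad\psi_\lambda(\chi_*)<2\ \text{ at all other vertices}. \tag{11}$$

Let $B$ be a basis of $\lambda$. If $B$ omits $2\chi_*$, then it is unimodular and $\psi_\lambda(\chi_*)=0$. Otherwise $\lambda_*=2$ and $|\det B|=2$. Let $\pi$ be the row vector with $\pi_*=1$ that annihilates the other basic columns. By total unimodularity, its entries lie in $\{0,\pm1\}$, and an integer vector $s$ belongs to $B\mathbb Z^m$ exactly when $\pi s$ is even. Hence
$$\psi_\lambda(\chi_*)=\min\{\bar q_j(\lambda):\ \pi w_j\text{ is odd}\}.$$
If $\pi_a\ne0$ for some arc, both columns $\pm\chi_a$ occur in this minimum. Their reduced costs sum to $k_a\le3$, so the minimum is below two.

If $\pi_a=0$ for all arcs, then the other basic columns vanish in row $*$. They are therefore columns $\pm\chi_a$, one for each arc, and $\lambda_a\in\{0,k_a\}$. The odd columns have reduced costs $2$ and $2\pm(\lambda(A_r)-b_r)$, so
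$$\psi_\lambda(\chi_*)=2-\max_r|\lambda(A_r)-b_r|.$$
Every cover vertex has a basis of this last type. This proves (11).

In all cases, Lemma 1 (v) gives $\Gamma_\lambda=\frac12\lambda\mathbf 1+\frac12\psi_\lambda(\chi_*)$. Take $\omega-\alpha=\chi_*$, and let $g(s)$ denote $\tilde v_\alpha$ as a function of $s=\omega-Tx$. Then
$$g(0)=2\hat v(-\tfrac12\mathbf 1)=\max_{\lambda\in\mathcal V}\psi_\lambda(\chi_*).$$
This equals two if and only if an exact cover exists. Exact cover by 3-sets is NP-complete [Garey and Johnson, 1979], and instances without a fractional cover can be rejected by solving an LP. This proves (i).

For (ii), let $\mathcal F$ be the edge set of the complete graph on an even number $\ell$ of nodes, so that $m=1+3\binom\ell2$. By (11), both $\partial g(0)$ and $\partial\hat v(-\frac12\mathbf 1)$ equal the convex hull of the cover vertices. This is an affine copy of the perfect matching polytope.

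For a function of the form (9), each subdifferential is a linear image of an optimal face of the dual LP, and so has an extended formulation with at most $N$ inequalities. Every extended formulation of the perfect matching polytope has $2^{\Omega(\ell)}$ inequalities [Rothvoss, 2017]. Hence $N=2^{\Omega(\sqrt m)}$. □

## 6 Continuous recourse approximations of polynomial size

Theorem 4 rules out small LPs for the two known approximations. It does not rule out small LPs for other asymptotically exact approximations, and we now construct them.

### 6.1 Integer recourse with bounded subdeterminants

The construction combines the disjunctive formulations of Balas [1985] with the simulation of Boolean circuits by linear inequalities [Valiant, 1982; see also Avis et al., 2019]. At a vertex of $P$, the disjunctions force the inputs of the circuit to be binary, even if the vertex is degenerate.

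**Theorem 5.** *For every integer recourse model satisfying (A2) and (A4), one can compute, in time polynomial in the input length and $\Delta$, a rational continuous recourse representation (9) of an asymptotically exact function $\check v$.*

*Proof.* Given the indicator vector of $J(\lambda)$ for a vertex $\lambda$, we can select a basis and compute $\Gamma_\lambda$ by Lemma 1 (v). The formula there shows that $2(\Delta!)^2\Gamma_\lambda$ is a non-negative integer. By the standard conversion of algorithms into circuits, we can construct within the stated time a circuit of AND and NOT gates that maps this indicator vector to the binary digits of that integer.

Introduce a vector $\lambda$ and, for each column $j$, a scalar $t_j\in[0,1]$ and a vector $\mu^j$, subject to
$$\mu^jW\le t_jq,\qquad \mu^jw_j=t_jq_j,\qquad(\lambda-\mu^j)W\le(1-t_j)q,\qquad\bar q_j(\lambda)\ge\frac{1-t_j}\Delta. \tag{12}$$
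Use the $t_j$ as inputs of the circuit, and add a variable $z$ for each gate. A NOT gate with input $z'$ imposes $z=1-z'$. An AND gate with inputs $z',z''$ imposes
$$z\ge0,\qquad z\le z',\qquad z\le z'',\qquad z\ge z'+z''-1.$$
Finally, let the scalar $\gamma$ be the binary-weighted sum of the outputs, divided by $2(\Delta!)^2$. Denote the resulting polyhedron by $Z$.

Since $P$ is bounded, (12) implies $\mu^j\in t_jP$ and $\lambda-\mu^j\in(1-t_j)P$. Thus $\lambda\in P$, all gate variables lie in $[0,1]$, and $Z$ is a polytope.

Suppose that $\lambda\in\mathcal V$. For $j\in J(\lambda)$, the last inequality in (12) forces $t_j=1$. Conversely, if $t_j>0$, then extremality of $\lambda$ forces $\mu^j/t_j=\lambda$, and the equation in (12) gives $j\in J(\lambda)$. So $t$ is the indicator vector of $J(\lambda)$. By induction, all gates take their Boolean values, and $\gamma=\Gamma_\lambda$. Such a point of $Z$ exists: take $\mu^j=t_j\lambda$ and use Lemma 1 (iv).

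Define
$$\check v(s):=\max_Z\{\lambda s+\gamma\}.$$
LP duality puts this function in the form (9), with polynomial size. The difference $\check v-v_{\rm LP}$ is bounded, and hence so is $v-\check v$.

The maximum is attained at one of the finitely many vertices of $Z$. Fix $k$. If such a vertex has first component $\mu\ne\lambda^k$, then $d_{\lambda^k}(\mu)>0$, and by (8) it cannot be optimal on $\Lambda^k_\rho$ once $\rho$ is large. For one sufficiently large $\rho\ge n\Delta$, we therefore have
$$v(s)-\check v(s)=\psi_{\lambda^k}(s)-\Gamma_{\lambda^k},\qquad s\in\Lambda^k_\rho,\quad k=1,\dots,K.$$
Lemma 2 shows that $\check v$ is asymptotically exact. □

The approximating model has the same random vector and first-stage variables as (1), and its recourse data do not depend on $f$. Unlike in Theorem 2, we do not obtain a polynomial bound on its error constant.

### 6.2 Unbounded subdeterminants

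Every asymptotically exact convex function of $s$ determines the means $\Gamma_\lambda$.

**Lemma 3.** *If $\check v:\mathbb R^m\to\mathbb R$ is convex and asymptotically exact, then*
$$\inf_s\{\check v(s)-\lambda s\}=\Gamma_\lambda\qquad\text{for all }\lambda\in\mathcal V.$$

*Proof.* Let $B$ be a basis of $\lambda$, let $\Lambda=B\mathbb R^m_+$, and put $g(s)=\check v(s)-\lambda s-\Gamma_\lambda$. Consider an axis-parallel cube in $\{s:B^{-1}s\ge n\Delta\mathbf 1\}$ whose side $t$ is a multiple of $|\det B|$. By Lemma 1 (ii), the mean of $v(s)-\lambda s$ over the cube is $\Gamma_\lambda$. The uniform density has total variation $2m/t$, so the mean of $g$ is at most $2mC/t$ in absolute value.

Let $s\in\mathbb R^m$ and $r\in\operatorname{int}\Lambda$. As $\tau\to\infty$, the point $s+\tau r$ is the center of arbitrarily large such cubes. Jensen's inequality gives $\limsup_\tau g(s+\tau r)\le0$, and in particular $\inf g\le0$.

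A convex function that is bounded above on a ray is non-increasing along it. Hence $g\le g(s)$ on $s+\operatorname{int}\Lambda$. This set contains arbitrarily large cubes of the above kind, so $g(s)\ge0$. □

In particular, the shifted LP-relaxation is the pointwise smallest such function. Theorems 4 and 5 show that the smallest one can need a far larger LP than one that lies above it.

**Theorem 6.** *Unless P = NP, no algorithm computes a rational asymptotically exact continuous recourse representation for every integer recourse model in time polynomial in the input length alone.*

*Proof.* For positive integers $a_1,\dots,a_m$ and $b\in\{0,1\}$, consider
$$v(s)=\min\Big\{(b+a\mathbf 1)y_0+\sum_{i=1}^m2a_iy_i:\ y_0+2y_i\ge s_i\ \ (i=1,\dots,m),\ y\in\mathbb Z_+^{m+1}\Big\}.$$
Here $P=\prod_i[0,a_i]$, and the vertex $\lambda=a$ has basis $2I$. Only the parity of $y_0$ matters in its Gomory relaxation, so
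$$\psi_a(r)=\min\{ar,\ b+a(\mathbf 1-r)\},\qquad r\in\{0,1\}^m.$$
By Lemma 1 (v), the values of $\Gamma_a$ for $b=1$ and $b=0$ differ by
$$2^{-m}\,\big|\{r\in\{0,1\}^m:\ ar>a(\mathbf 1-r)\}\big|.$$
This is less than $1/2$ exactly when the $a_i$ can be partitioned into two parts of equal sum, which is NP-complete to decide [Karp, 1972]. Given representations (9) for both models, Lemma 3 yields each $\Gamma_a$ as the value of an LP in $(s,y)$. □

For the models in this proof, every Gomory relaxation is solved by trying $y_0=0$ and $y_0=1$. Tight cuts for the roofed α-approximation thus take polynomial time, although constructing a continuous recourse approximation is NP-hard.

## 7 Conclusion

In the worst case, the generalized α-approximations are harder to evaluate than the second-stage problems that they replace, unless the polynomial hierarchy collapses. This justifies the use of loose cuts for them. The difficulty is not inherent in convex approximation with a total variation error bound. A roof makes tight cuts available with one Gomory relaxation per scenario, and integer recourse with bounded subdeterminants admits a continuous recourse approximation of polynomial size.

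Our results are theoretical, and we have not tested TBDA numerically. The values of $R$ and $\kappa$ are conservative, so an implementation would benefit from model-specific bounds on the functions $\psi_\lambda$ and on the reduced costs. It also remains open whether the model of Theorem 5 can have polynomial size and a polynomial error constant at the same time.

## References

D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265:22–39, 2019.

E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6(3):466–486, 1985.

E. R. van Beesten and W. Romeijnders. Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. *Operations Research Letters*, 50(5):541–547, 2022.

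D. E. Bell and M. L. Fisher. Improved integer programming bounds using intersections of corner polyhedra. *Mathematical Programming*, 8:345–368, 1975.

E. R. Berlekamp, R. J. McEliece, and H. C. A. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Transactions on Information Theory*, 24(3):384–386, 1978.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

T. Dokka, A. N. Letchford, and M. H. Mansoor. On the complexity of surrogate and group relaxation for integer linear programs. *Operations Research Letters*, 49(4):530–534, 2021.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2(4):451–558, 1969.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

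A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

N. van der Laan and W. Romeijnders. Generalized alpha-approximations for two-stage mixed-integer recourse models. SOM Research Report 2018015-OPERA, University of Groningen, 2018.

N. van der Laan and W. Romeijnders. A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Mathematical Programming*, 190:761–794, 2021.

N. van der Laan, W. Romeijnders, and M. H. van der Vlerk. Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Computational Management Science*, 15(3-4):325–349, 2018.

G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13(3):133–142, 1993.

W. Romeijnders and N. van der Laan. Pseudo-valid cutting planes for two-stage mixed-integer stochastic programs with right-hand-side uncertainty. *Operations Research*, 68(4):1199–1217, 2020.

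W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization*, 26(1):426–447, 2016.

T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6):41, 2017.

L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

H. Tuy. Concave programming under linear constraints. *Soviet Mathematics Doklady*, 5:1437–1440, 1964.

L. G. Valiant. Reducibility by algebraic projections. *L'Enseignement Mathématique*, 28:253–268, 1982.

M. H. van der Vlerk. Convex approximations for complete integer recourse models. *Mathematical Programming*, 99(2):297–310, 2004.

D. W. Walkup and R. J.-B. Wets. Lifting projections of convex polyhedra. *Pacific Journal of Mathematics*, 28(2):465–475, 1969.
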